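# The Price of Fitting and the Critical Dimension of Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely a learning rule can fit $n$ examples and still generalize, in overparameterized stochastic convex optimization. Stability of regularized empirical risk minimization shows that training error $\tau\le 1/\sqrt n$ is compatible with test error $O(1/(n\tau))$. We prove that, for $\tau\ge 1/n$ and up to logarithmic factors, this trade-off is optimal if and only if the dimension $d$ is at least $\sqrt n/\tau$. For problems whose training sets can be interpolated, we determine the optimal test error over all learning rules:
$$\widetilde\Theta\Big(\min\Big\{1,\ \frac1{n\tau},\ \sqrt{\frac{d}{n^{5/2}\tau}}\Big\}\Big).$$
Thus the dimension keeps limiting overfitting until $d\approx n^{3/2}$, far past the point $d\approx n$ where uniform convergence fails. The upper bound rests on a new generalization argument, which applies even when the uniform convergence and uniform stability bounds are both vacuous. The same argument shows that, in linear dimension, multi-epoch SGD with small steps generalizes for polynomially longer than uniform stability guarantees.

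## 1 Introduction

A standard way to prevent overfitting is to stop short of minimizing the training loss. In stochastic convex optimization (SCO), a ridge penalty that leaves a training error of $\tau$ makes the solution stable, and yields

$$\textsf{test error}\ \lesssim\ \tau+\frac1{n\tau}\tag{1}$$

in every dimension [Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010]. Both errors are measured relative to the corresponding minimum.

The other standard safeguard is low dimension. Every empirical risk minimizer (ERM) has test error $\widetilde O(d/n+1/\sqrt n)$ [Carmon et al., 2024], and this protection ends at $d\approx n$ [Feldman, 2016]. Other failures of generalization, first exhibited in exponential dimension, have also been reproduced in nearly linear dimension [Livni, 2024; Vansover-Hager et al., 2025]. This suggests that, in the worst case, all dimensions beyond $n$ are alike.

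Koren et al. [2022] showed that a good fit is not needed for learning: one-pass SGD can have optimal test error and constant training error. We ask the converse question. How much *must* a learning rule underfit? Is (1) the true price of fitting, or only the price charged by one analysis? Burla and Livni [2026] recently showed that some price is unavoidable. In their instance, of dimension $O(n)$, every point with training error below about $n^{-3/2}$ overfits. The bound (1), however, is already vacuous at $\tau=1/n$.

Our main result is that both thresholds are correct, in different dimensions. For interpolating problems, the smallest training error compatible with learning is, up to logarithms,
$$\min\Big\{\frac{d}{n^{5/2}},\ \frac1n\Big\}.$$
It moves from $n^{-3/2}$ to $1/n$ as $d$ grows from $n$ to $n^{3/2}$. We determine the whole trade-off curve above this threshold, and show that ordinary regularized ERM attains it.

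In particular, regularized ERM generalizes in a regime that neither safeguard covers. With $d=n^{1.2}$ and regularization $\lambda=n^{-1.1}$, both $d/n$ and $1/(\lambda n)$ diverge. Nevertheless, the test error tends to zero on every convex Lipschitz problem.

**Our techniques.** If replacing one example moves the solution far, then a subgradient of that example separates the new solution from all solutions that fit the example. It acts as a linear certificate for one bit of the sample. First-order optimality forces such a certificate to be nearly zero, of order $1/\sqrt n$, on a typical independent solution. A strong certificate can therefore still be read from a *sum* of about $\sqrt n$ independent solutions. If most examples had strong certificates, this one vector would carry about $n\cdot\sqrt n$ bits. That is impossible when $d\ll n^{3/2}$.

For the lower bound, we build a multiscale sketch of the sample that supports such certificates and meets this entropy bound up to logarithms.

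### 1.1 Summary of main contributions

- **Generalization beyond uniform stability.** In Section 3 we bound the test error of $\lambda$-regularized ERM by $\widetilde O(\sqrt{d/(\lambda n^{5/2})})$ for interpolating problems. We also obtain a polynomial improvement over (1) for arbitrary problems.
- **A matching lower bound for all learning rules.** In Section 4 we construct, in each dimension, a problem on which every point with small training error overfits by the matching amount.
- **Multi-epoch SGD.** In Section 5 we show that for $d=O(n)$, with-replacement SGD with a small step size $\eta$ generalizes until $\eta T\approx n^{5/4}$. Uniform stability guarantees this only until $\eta T\approx n$.

For problems that are not interpolating, we identify when (1) is tight. Below that dimension our bounds differ, and the exact rate remains open. We have not optimized logarithmic factors.

### 1.2 Additional related work

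**Overfitting in SCO.** Shalev-Shwartz et al. [2010] and Feldman [2016] established the failure of ERM. Bassily et al. [2020] determined the uniform stability of gradient methods on nonsmooth losses. Lower bounds on the risk of these methods appear in Amir et al. [2021], Schliserman et al. [2024], Livni [2024] and Vansover-Hager et al. [2025]. The closest work to ours is Burla and Livni [2026], whose $n^{-3/2}$ threshold is the endpoint $d\approx n$ of our lower bound.

**Training versus test error.** Trade-offs between the two errors have been studied for linear predictors by Cheng et al. [2022], Ghosh and Belkin [2023], and Ranade and Sahai [2026]. We consider the worst case over convex Lipschitz losses, with no restriction on the rule.

**Origins of our tools.** We bound on-average argument stability [Lei and Ying, 2020] on a supersample [Steinke and Zakynthinou, 2020]. Following Carmon et al. [2024], we use the nonnegativity of Bregman divergences at a minimizer. We do not bound the information in a single solution, which can be large [Attias et al., 2024]. Bounding the entropy of a sum is in the spirit of Erdős and Rényi [1963]. Our sketch uses unique-neighbor expansion [Sipser and Spielman, 1996], parity estimates of Hamming distance [Kushilevitz et al., 2000], and small-bias fingerprints [Naor and Naor, 1993].

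## 2 Preliminaries

Let $W$ be the Euclidean unit ball in $\mathbb R^d$. A problem consists of a distribution $\mathcal D$ on a set $Z$ and a loss $f(w;z)$ that is convex and $1$-Lipschitz in $w\in\mathbb R^d$. We make the usual measurability and integrability assumptions. For $S=(z_1,\dots,z_n)\sim\mathcal D^n$ with $n\ge2$, write
$$F(w)=\mathbb E_{z\sim\mathcal D}f(w;z),\qquad \widehat F(w)=\frac1n\sum_{i=1}^n f(w;z_i),$$
$$\mathrm{test}(w)=F(w)-\min_WF,\qquad \mathrm{train}(w)=\widehat F(w)-\min_W\widehat F.$$

A problem is *interpolating* if $f\ge0$ and $\mathbb E\min_W\widehat F\le1/\sqrt n$. This includes every problem with nonnegative losses whose training sets can be fit exactly.

Regularized ERM outputs $w_S^\lambda=\arg\min_{w\in W}\{\widehat F(w)+\frac\lambda2\|w\|^2\}$. Its training error is at most $\lambda/2$.

Let $S^{(i)}$ be $S$ with a uniformly chosen example $i$ replaced by a fresh one. The standard stability argument [Shalev-Shwartz et al., 2010] gives, for any rule $A$,

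$$\mathbb E\,\mathrm{test}(A(S))\le\mathbb E\,\mathrm{train}(A(S))+\mathbb E\|A(S)-A(S^{(i)})\|,\tag{2}$$

where the two runs share their internal randomness. Finally, we write
$$\Phi(n,d,\tau)=\min\Big\{1,\frac1{n\tau},\sqrt{\frac d{n^{5/2}\tau}}\Big\},\qquad D=\frac{d\log(2n)}n,\qquad [x]_\gamma=\min\{x_+,\gamma\},$$
where $x_\pm=\max\{\pm x,0\}$. The letter $C$ denotes universal constants, and tildes hide powers of $\log n$.

## 3 A generalization bound beyond uniform stability

In this section we prove that regularized ERM is, on average, much more stable than its worst-case bound indicates.

**Theorem 1.** *Let $d\ge n$ and $0<\lambda\le2/\sqrt n$.*

*(i) For every interpolating problem,*
$$\mathbb E\,\mathrm{test}(w_S^\lambda)\le C\log^{3/2}(2n)\,\Phi(n,d,\lambda).$$

*(ii) For every problem,*
$$\mathbb E\,\mathrm{test}(w_S^\lambda)\le C\Big(\frac{d\log(2n)}{n^{3/2}}\Big)^{1/4}\min\big\{(\lambda n)^{-1/2},(\lambda n)^{-3/4}\big\}.$$

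Fix a supersample $(z_{i,c})$ with $i\in[n]$ and $c\in\{\pm1\}$, and put $f_{i,c}=f(\cdot;z_{i,c})$. A uniform vector $b\in\{\pm1\}^n$ selects the sample $(z_{i,b_i})_i$, whose empirical risk we denote by $\widehat F_b$.

Let $\theta=(b,\omega)$, where $\omega$ is independent of $b$ and takes finitely many values. Let $\theta^i$ be $\theta$ with $b_i$ flipped. Inside expectations, $i$ is uniform on $[n]$ and independent of everything else.

The following geometric statement is the core of the proof.

**Proposition 2.** *Let $d\ge n$ and $\delta\ge2/\sqrt n$. For each $\theta$, let $w_\theta\in W$. For each $\theta$ and $i$, let $u_{\theta,i}$ be an affine $2$-Lipschitz function with $|u_{\theta,i}|\le4$ on $W$. Assume:*

- *(A1) There are numbers $\beta_{\theta,i}\ge0$ with $\mathbb E\beta_{\theta,i}\le\delta$ such that $u_{\theta,i}(w_{\theta'})\le\beta_{\theta',i}$ whenever $b_i\ne b_i'$.*
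- *(A2) For an independent copy $\theta'$ of $\theta$, we have $\mathbb E\,u_{\theta,i}(w_{\theta'})\ge-\delta$.*

*Then, for every $\gamma\in(0,4]$,*
$$\mathbb E\,[u_{\theta,i}(w_\theta)]_\gamma\le200\sqrt{D\delta\gamma}.$$

The full proof appears in Appendix A.

*Proof sketch.* Draw $k$ independent copies of $\theta$. Then draw a second $k$-tuple conditioned on its solutions having nearly the same sum. The functions $u_{\theta,i}$ are affine, so whatever they detect in the first tuple must also appear in the second, up to an error $O(k\delta)$. By (A1), this forces the two tuples to share information. But they share only a rounded vector in $\mathbb R^d$. The resulting bound is $O(k\delta+\gamma D/k)$, and we optimize $k$. ∎

To apply the proposition, suppose that each $w_\theta$ comes with subgradients $g_{\theta,i}\in\partial f_{i,b_i}(w_\theta)$ satisfying

$$\mathbb E\langle g_{\theta,i},w_\theta-w\rangle\le\varepsilon\qquad\text{for every fixed }w\in W,\tag{3}$$

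for some $\varepsilon\ge0$. Given reference vectors $a_{i,c}$ of norm at most $1$, define
$$u_{\theta,i}(w)=\langle g_{\theta^i,i}-a_{i,-b_i},\,w-w_{\theta^i}\rangle,\qquad U_{\theta,i}=u_{\theta,i}(w_\theta).$$
These functions are affine, $2$-Lipschitz, and bounded by $4$ in absolute value on $W$. The quantity that controls stability is

$$\kappa_{\theta,i}:=\langle g_{\theta,i}-g_{\theta^i,i},\,w_{\theta^i}-w_\theta\rangle=U_{\theta,i}+U_{\theta^i,i}+\Lambda_{\theta,i},\tag{4}$$

where $\Lambda_{\theta,i}=\langle a_{i,b_i}-a_{i,-b_i},\,w_{\theta^i}-w_\theta\rangle$. Note that $U_{\theta,i}$ and $U_{\theta^i,i}$ have the same law.

**Lemma 3.** *Assume (3).*

*(a) There are reference vectors for which (A1) and (A2) hold with $\delta=\varepsilon+2/\sqrt n$, and $\mathbb E[\Lambda_{\theta,i}\mid\omega]\le4/\sqrt n$.*

*(b) If $f\ge0$ and all $a_{i,c}=0$, then $\Lambda_{\theta,i}=0$, and (A1) and (A2) hold for every $\delta\ge\max\{\varepsilon,\mathbb E\widehat F_b(w_\theta)\}$.*

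*Proof.* For (a), let $w^\circ$ minimize $\sum_{i,c}f_{i,c}$ over $W$. Choose $a_{i,c}\in\partial f_{i,c}(w^\circ)$ whose average $\bar a$ satisfies $\langle\bar a,w-w^\circ\rangle\ge0$ on $W$. Then
$$\frac1n\sum_ia_{i,b_i}=\bar a+\zeta_b,\qquad \zeta_b=\frac1{2n}\sum_ib_i(a_{i,1}-a_{i,-1}),\qquad\mathbb E\|\zeta_b\|\le\frac1{\sqrt n}.$$
The functions $B_{i,c}(w)=f_{i,c}(w)-f_{i,c}(w^\circ)-\langle a_{i,c},w-w^\circ\rangle$ are convex and nonnegative. Hence
$$u_{\theta,i}(w)\le B_{i,-b_i}(w)-B_{i,-b_i}(w_{\theta^i})\le B_{i,-b_i}(w).$$
This gives (A1) with $\beta_{\theta,i}=B_{i,b_i}(w_\theta)$, because
$$\mathbb E\beta_{\theta,i}\le\mathbb E\langle g_{\theta,i},w_\theta-w^\circ\rangle-\mathbb E\langle\bar a+\zeta_b,w_\theta-w^\circ\rangle\le\varepsilon+2/\sqrt n.$$

For (A2), replace $\theta^i$ by $\theta$, and use (3) and $\mathbb Ew_{\theta'}=\mathbb Ew_\theta$:
$$\mathbb E\,u_{\theta,i}(w_{\theta'})=\mathbb E\langle g_{\theta,i}-\bar a-\zeta_b,\,w_{\theta'}-w_\theta\rangle\ge-\varepsilon-2/\sqrt n.$$
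The same change of variables gives $\mathbb E[\Lambda_{\theta,i}\mid\omega]=-4\,\mathbb E[\langle\zeta_b,w_\theta\rangle\mid\omega]\le4/\sqrt n$.

For (b), take $B_{i,c}=f_{i,c}$. Again $u_{\theta,i}\le B_{i,-b_i}$, and now $\mathbb E\beta_{\theta,i}=\mathbb E\widehat F_b(w_\theta)$. Condition (A2) follows directly from (3). ∎

*Proof of Theorem 1.* Let $\omega$ be constant, and let $w_\theta$ be the regularized ERM of $\widehat F_b$. Choose subgradients that witness optimality:
$$\Big\langle\sum_jg_{\theta,j}+\lambda nw_\theta,\ w-w_\theta\Big\rangle\ge0\qquad(w\in W).$$
Since $\langle w_\theta,w-w_\theta\rangle\le1/4$, condition (3) holds with $\varepsilon=1/\sqrt n$.

Put $\Delta=\|w_\theta-w_{\theta^i}\|$. Add the optimality conditions for $\theta$ and $\theta^i$, each evaluated at the other solution. Monotonicity of subgradients removes the terms $j\ne i$, and leaves

$$\lambda n\Delta^2\le\kappa_{\theta,i}\le2\Delta.\tag{5}$$

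In particular, $\Delta\le2\min\{1,1/(\lambda n)\}$. Both claimed bounds are $\Omega(1/\sqrt n)$, so they absorb the training error. By (2), it remains to bound $\mathbb E\Delta$ for a supersample drawn from $\mathcal D^{2n}$.

For (i), apply Lemma 3(b) with $\delta=\mathbb E_b\min_W\widehat F_b+3/\sqrt n$. Proposition 2 gives $\Pr(U_{\theta,i}\ge x^2)\le200\sqrt{D\delta}/x$ for $0<x\le2$. Therefore
$$\mathbb E\sqrt{(U_{\theta,i})_+}\le\frac1{\sqrt n}+\int_{1/\sqrt n}^2\frac{200\sqrt{D\delta}}x\,dx\le C\sqrt{D\delta}\log(2n).$$
By (4) and (5), $\mathbb E\Delta\le C\log(2n)\sqrt{D\delta/(\lambda n)}$ for each supersample. Over the draw of the supersample, $\mathbb E\delta\le4/\sqrt n$. Jensen's inequality now gives the third term in $\Phi$. The first two terms come from the deterministic bound on $\Delta$.

For (ii), apply Lemma 3(a) with $\delta=3/\sqrt n$, and put $\gamma=4\min\{1,1/(\lambda n)\}$. Then $U_{\theta,i}\le2\Delta\le\gamma$ and $\gamma\ge2/\sqrt n$. Hence
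$$\lambda n\,\mathbb E\Delta^2\le400\sqrt{D\delta\gamma}+4/\sqrt n\le402\sqrt{D\delta\gamma}.$$
Taking square roots proves the claim. ∎

## 4 A lower bound for all learning rules

We next show that the dependence on $d$ in Theorem 1(i) is unavoidable. The bound applies to every point of the domain, so it holds even for a rule that knows $\mathcal D$.

**Theorem 4.** *Let $n$ be sufficiently large, $d\ge n\log^{22}n$, and $0<\tau\le1/\sqrt n$. Suppose that $\Phi=\Phi(n,d,\tau)\ge(\log^{22}n)/\sqrt n$. There is an interpolating problem in $\mathbb R^d$ such that, with probability at least $1-1/n$, every $w\in W$ satisfies*
$$\mathrm{train}(w)\le2\tau\quad\Longrightarrow\quad\mathrm{test}(w)\ge\Phi/\log^{22}n.$$

The full proof appears in Appendix B.

*Proof sketch.* Assign a point $w_S$ to each typical sample $S$. The loss of $z$ is the distance to the convex hull of the points $w_S$ with $z\in S$. One part of $w_S$ holds fingerprints of $S$, and these make it overfit. A learner could erase the fingerprints by averaging $w_{S'}$ over samples $S'$ near $S$. The other part of $w_S$ makes such averaging costly, by letting an example in $S\setminus S'$ detect its own absence with a linear test. The test compares hash values. Its false positives are cancelled by distance sketches, which use coarser hashes at larger distances. ∎

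Let $\mathcal E(n,d,\tau)$ be the infimum of all $\alpha$ with the following property. For every loss on $\mathbb R^d$, some possibly randomized rule has expected training error at most $\tau$ and expected test error at most $\alpha$, under every distribution that makes the problem interpolating. Define $\mathcal E_{\rm all}$ in the same way, using all distributions.

**Corollary 5.** *Let $n$ be sufficiently large, $d\ge n\log^{22}n$, and $0<\tau\le1/\sqrt n$. Then*
$$\mathcal E(n,d,\tau)=\widetilde\Theta\big(\Phi(n,d,\tau)\big).$$
*If also $\tau\ge1/n$, then with $q=\min\{1,d\tau/\sqrt n\}$,*
$$\widetilde\Omega\Big(\frac{q^{1/2}}{n\tau}\Big)\le\mathcal E_{\rm all}(n,d,\tau)\le\widetilde O\Big(\frac{q^{1/4}}{n\tau}\Big).$$

*Proof.* The upper bounds follow from Theorem 1, (2) and (5), with $\lambda=2\tau$. Since $\mathcal E_{\rm all}\ge\mathcal E$, it suffices to bound $\mathcal E$ from below.

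If $\Phi\ge(\log^{22}n)/\sqrt n$, use Theorem 4. By Markov's inequality, the rule has training error at most $2\tau$ with probability at least $1/2$. Its expected test error is therefore at least $(1/2-1/n)\Phi/\log^{22}n$.

Otherwise, the usual $\Omega(1/\sqrt n)$ bound suffices. Take $f(w;(j,y))=|w_j-y/\sqrt n|$, with $j$ uniform on $[n]$ and $y=\sigma_j$ for a hidden uniform sign vector $\sigma$. The optimal risk is zero. A coordinate is unseen with probability at least $1/4$, and its expected loss is then at least $1/\sqrt n$. ∎

## 5 Multi-epoch SGD

Proposition 2 does not require explicit regularization. Fix a subgradient oracle $g(w;z)$, and consider with-replacement SGD:
$$w_1=0,\qquad w_{t+1}=\Pi_W\big(w_t-\eta g(w_t;z_{i_t})\big),\qquad\bar w=\frac1T\sum_{t=1}^Tw_t,$$
where the $i_t$ are independent and uniform on $[n]$. Koren et al. [2022] showed that this method, with suitable averaging, attains the optimal risk at $T=n$. For longer runs, uniform stability bounds the generalization gap by $O(\eta\sqrt T+\eta T/n)$ [Bassily et al., 2020]. That bound is vacuous once $\eta T\ge n$, however small the steps are.

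**Theorem 6.** *Let $d\ge n$, $\eta\le1/\sqrt n$ and $\eta T\ge\sqrt n$. For every problem,*
$$\mathbb E\,\mathrm{test}(\bar w)\le C\Big(\eta\sqrt T+\sqrt{\frac{\eta T}n}\,\Big(\frac{d\log(2n)}{n^{3/2}}\Big)^{1/4}\Big).$$

*Proof.* Fix a supersample. Let $\omega$ consist of $i_1,\dots,i_T$ and an independent uniform time $t\in[T]$. Let $w_\theta$ be the $t$-th iterate on the sample selected by $b$, and let $g_{\theta,i}=g(w_\theta;z_{i,b_i})$.

The standard regret bound for projected gradient descent gives (3) with $\frac1{2\eta T}+\frac\eta2\le\frac1{\sqrt n}$ on the right side. It bounds the expected training error by the same quantity. Lemma 3(a) and Proposition 2 then give $\mathbb E(U_{\theta,i})_+\le400\sqrt{D\delta}$, where $\delta=3/\sqrt n$.

Let $\Delta_t$ be the distance at time $t$ between the runs for $b$ and for $b$ with bit $i$ flipped. Write $\kappa_t$ and $U_t$ for the quantities in (4) at that time. When $i_t\ne i$, both runs use the same convex loss, so the cross term in $\Delta_{t+1}^2$ is nonpositive. The event $i_t=i$ has probability $1/n$, independently of the past. Thus
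$$\mathbb E\Delta_{t+1}^2\le\mathbb E\Delta_t^2+4\eta^2+\frac{2\eta}n\mathbb E\kappa_t\le\mathbb E\Delta_t^2+4\eta^2+\frac{2\eta}n\Big(2\,\mathbb E(U_t)_++\frac4{\sqrt n}\Big).$$
Summing over time gives $\max_{t\le T}\mathbb E\Delta_t^2\le4\eta^2T+C(\eta T/n)\sqrt{D\delta}$. The claim follows from (2), since the training error is dominated by the stated bound. ∎

The restriction on the dimension is needed. If also $\eta\le1/\sqrt T$, the expected training error is at most $1/(\eta T)$. For $d\ge n^{3/2}$, Corollary 5 then gives a worst-case test error of $\widetilde\Omega(\min\{1,\eta T/n\})$.

## A Proof of Proposition 2

We use three standard facts, in which $\sigma$ is uniform on $\{\pm1\}^n$.

- **Contraction** [Ledoux and Talagrand, 1991]. For $1$-Lipschitz functions $\varphi_i$ and bounded $V\subset\mathbb R^n$,
$$\mathbb E\sup_{v\in V}\sum_i\sigma_i\varphi_i(v_i)\le\mathbb E\sup_{v\in V}\sum_i\sigma_iv_i.$$
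- **Convex distance** [Talagrand, 1995]. For nonempty $A\subseteq\{\pm1\}^n$, let
$$d_A(\sigma)=\sup_{\alpha\ge0,\ \|\alpha\|\le1}\ \min_{\sigma'\in A}\sum_{i:\sigma_i\ne\sigma_i'}\alpha_i.$$
Then $\mathbb E\exp(d_A(\sigma)^2/4)\le1/\Pr(A)$.
- **Change of measure.** For any law $\nu$ and function $G$ on the cube, $\mathbb E_\nu G\le\mathrm{KL}(\nu\|\mathrm{unif})+\log\mathbb E e^{G(\sigma)}$.

The first step shows that a certificate can be large only on solutions with which it shares information.

**Lemma 7.** *In the setting of Proposition 2, let $(\theta,\theta')$ be any coupling of two copies of $\theta$. For $\gamma\in(0,4]$,*
$$\mathbb E\,[u_{\theta,i}(w_{\theta'})]_\gamma\le40\delta+\frac{16\gamma}nI(\theta;\theta').$$

*Proof.* Fix $\theta$, and put $\psi_i(w)=[u_{\theta,i}(w)]_\gamma$ and $\Psi(w)=\sum_i\psi_i(w)$. Define
$$R(\sigma)=\sup_{w\in W}\sum_i\sigma_i\big(\psi_i(w)-\psi_i(0)\big)+\Big|\sum_i\sigma_i\psi_i(0)\Big|\ \ge0.$$
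By contraction, $\mathbb ER\le2\sqrt n+\gamma\sqrt n\le6\sqrt n$. So $A=\{R\le12\sqrt n\}$ has probability at least $1/2$.

For any $\sigma$ and $w\in W$, compare $\sigma$ with its closest point of $A$ under the weights $\psi_i(w)$. Since $\sum_i\psi_i(w)^2\le\gamma\Psi(w)$,
$$\sum_i\sigma_i\psi_i(w)\le12\sqrt n+2d_A(\sigma)\sqrt{\gamma\Psi(w)}\le12\sqrt n+\tfrac12\Psi(w)+2\gamma d_A(\sigma)^2.$$
Rearranging,

$$\Psi(w)\le4\sum_{i:\sigma_i=-1}\psi_i(w)+24\sqrt n+4\gamma d_A(\sigma)^2.\tag{6}$$

Now take $w=w_{\theta'}$ and $\sigma_i=b_ib_i'$. By (A1), the sum in (6) is at most $\sum_i\beta_{\theta',i}$, whose expectation is at most $n\delta$. The divergence of the conditional law of $\sigma$ given $\theta$ from uniform averages to $I(\theta;b')\le I(\theta;\theta')$. The last two facts above therefore give
$$\mathbb E\,d_A(\sigma)^2\le4I(\theta;\theta')+4\log2.$$
Take expectations in (6) and divide by $n$. The claim follows because $\gamma\le4$ and $\delta\ge2/\sqrt n$. ∎

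*Proof of Proposition 2.* For independent $\theta$ and $\theta'$, Lemma 7 with $\gamma=4$ gives $\mathbb E\,u_{\theta,i}(w_{\theta'})_+\le40\delta$. Together with (A2), this yields

$$\mathbb E\,u_{\theta,i}(w_{\theta'})_-\le41\delta.\tag{7}$$

Fix an integer $1\le k\le n$, and let $\theta_1,\dots,\theta_k$ be independent copies of $\theta$. The ball of radius $k$ has a $(1/n)$-net of size at most $(1+2kn)^d\le(2n)^{2d}$. Let $X$ be a nearest net point to $\sum_jw_{\theta_j}$. Then $H(X)\le2nD$.

Given $X$, draw $(\theta_1',\dots,\theta_k')$ as a conditionally independent copy of the whole tuple. Marginally, its entries are again independent copies of $\theta$, and
$$\Big\|\sum_jw_{\theta_j}-\sum_jw_{\theta_j'}\Big\|\le\frac2n.$$
Mutual information is superadditive over independent variables. Applying this to each tuple, and then using data processing, we get

$$\sum_{l,j}I(\theta_l;\theta_j')\le\sum_lI(\theta_l;\theta'_{1:k})\le I(\theta_{1:k};\theta'_{1:k})\le H(X)\le2nD.\tag{8}$$

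Fix $l$ and $i$, and write $u=u_{\theta_l,i}$. Since $u$ is affine and $2$-Lipschitz,
$$u(w_{\theta_l})\le\sum_ju(w_{\theta_j'})+\sum_{j\ne l}u(w_{\theta_j})_-+\frac4n.$$
The map $x\mapsto[x]_\gamma$ is nondecreasing, subadditive, and at most $x_+$. Hence
$$[u(w_{\theta_l})]_\gamma\le\sum_j[u(w_{\theta_j'})]_\gamma+\sum_{j\ne l}u(w_{\theta_j})_-+\frac4n.$$
Average over $l$ and $i$, and take expectations. By Lemma 7, (7) and (8),
$$\mathbb E\,[u_{\theta,i}(w_\theta)]_\gamma\le40k\delta+\frac{32\gamma D}k+41(k-1)\delta+\frac4n\le81k\delta+\frac{32\gamma D}k.$$

Let $x=\sqrt{\gamma D/\delta}$. If $1\le x\le n$, the choice $k=\lceil x\rceil$ proves the claim. If $x<1$, then $\gamma\le\sqrt{D\delta\gamma}$, because $D\ge1$. If $x>n$, then $\sqrt{D\delta\gamma}>n\delta\ge2$. In the last two cases the claim is immediate. ∎

## B Proof of Theorem 4

Throughout this appendix, $n$ exceeds a universal constant. Let $N=n^3$, and let $\mathcal D$ be uniform on $Z=[N]$. Let $J$ be the power of two in $[\log_2n,2\log_2n)$, and let $L=\lceil18\log N\rceil=O(J)$. The scales $r$ and $s$ always belong to $\{1,2,4,\dots\}$.

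### B.1 Partitions and sketches

**Lemma 8.** *For every $r\le n^2$ there are $L$ partitions of $Z$, each into $r$ cells, with the following properties.*

*(a) Every cell has at most $2N/r$ elements.*

*(b) Let $X\subseteq Z$ with $|X|\le r/100$. For at least $\frac34L|X|$ pairs of an element of $X$ and a partition, the element is the only member of $X$ in its cell.*

*Proof.* Assign elements to cells independently and uniformly. Property (a) fails with probability at most $Lre^{-N/(3r)}=o(1)$.

For (b), reveal the $M=L|X|$ assignments of elements of $X$ one at a time. Each lands in an already occupied cell with conditional probability at most $1/100$. Each such collision spoils at most two pairs. The probability of at least $M/8$ collisions is at most $(8e/100)^{M/8}\le e^{-M/6}\le N^{-3|X|}$. A union bound over nonempty $X$ finishes the proof. ∎

Let $\mathcal P_r$ be the list of all $rL$ cells. For $A,A'\subseteq Z$, define
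$$\chi_r(A)=\frac1{\sqrt{rL}}\big((-1)^{|A\cap B|}\big)_{B\in\mathcal P_r},\qquad E_r(A,A')=\frac{1-\langle\chi_r(A),\chi_r(A')\rangle}2.$$
Thus $E_r$ is the fraction of cells that meet $A\triangle A'$ in an odd number of points. Writing $y=|A\triangle A'|$, we have

$$0\le E_r\le\min\{1,y/r\},\qquad\text{and}\qquad E_r\ge\tfrac1{300}\ \text{ if }\ 100y\le r<200y,\tag{9}$$

where the last bound follows from Lemma 8(b).

**Lemma 9.** *For every integer $m\ge1$ and every $\alpha\in(0,1)$, there is a map $\xi_{m,\alpha}$ from subsets of $Z$ to unit vectors of dimension $O(mJ/\alpha^2)$ such that*
$$|\langle\xi_{m,\alpha}(A),\xi_{m,\alpha}(A')\rangle|\le\alpha\qquad\text{whenever }1\le|A\triangle A'|\le m.$$

*Proof.* Use the coordinates $M^{-1/2}(-1)^{|A\cap R_j|}$, for independent uniform subsets $R_1,\dots,R_M$ of $Z$. For each nonempty symmetric difference, the inner product is an average of $M$ independent signs. Apply Hoeffding's inequality and a union bound over at most $(N+1)^m$ differences. ∎

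### B.2 Good samples

For $r<400n$, put $m_r=J^2\lceil n/r\rceil$ and $s_0=J^8$. Let $\mathcal S_r$ be the set of powers of two in $[s_0,\max\{s_0,400m_r\}]$. For $s\in\mathcal S_r$, let $Q_{r,s}$ be the smallest member of $\{1,2,4,\dots\}$ that is at least $nJ^3/(r\sqrt s)$.

Number the elements of each cell $B\in\mathcal P_r$ by a bijection $\iota_B:B\to\{0,\dots,|B|-1\}$. An *$s$-class* of $B$ consists of the elements with a given value of $\iota_B$ modulo $Q_{r,s}$.

Call an $n$-element set $S\subset Z$ *good* if, for every $r<400n$, $B\in\mathcal P_r$ and $s\in\mathcal S_r$:

- the cell $B$ contains at most $m_r$ points of $S$;
- every $s$-class of $B$ contains at most $\sqrt s/J^2$ points of $S$.

The sample is a good set with probability at least $1-1/n$. Indeed, repetitions occur with probability at most $1/(2n)$. The expected number of sample points in a cell is at most $2n/r$. An $s$-class has at most $3N/(rQ_{r,s})$ elements, so its expected count is at most $3\sqrt s/J^3$.

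Each permitted count $x$ is thus at least $J^2$, and at least $J/3$ times the corresponding mean $\mu$. The binomial tail bound $(e\mu/x)^x$ is then at most $2^{-J^2}$. There are only polynomially many cells and classes, so a union bound applies.

### B.3 Detecting a missing example in one cell

Fix $r<400n$ and $B\in\mathcal P_r$. For $A,A'\subseteq B$, let
$$c(A)=\sum_{z\in A}(2\iota_B(z)+1),\qquad M_s(A,A')=\mathbf 1\{c(A)\equiv c(A')\bmod2Q_{r,s}\}.$$
The moduli are powers of two and do not increase with $s$. Hence $M_{s_0}\le M_s$. With $\xi=\xi_{s_0,J^{-4}}$, define

$$\phi_B(A,A')=M_{s_0}(A,A')\big(\langle\xi(A),\xi(A')\rangle-J^{-4}\big)-300\sum_{s\in\mathcal S_r}M_s(A,A')E_s(A,A').\tag{10}$$

**Lemma 10.** *Let $S$ and $S'$ be good. Put $A'=S'\cap B$ and $x=|(S\triangle S')\cap B|$, and let $A_z=(S\cap B)\setminus\{z\}$ for $z\in S\cap B$.*

*(a) If $z\in S'$, then $\phi_B(A_z,A')\le0$.*

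*(b) Let $I_B=1$ if $(S\triangle S')\cap B$ is a single element of $S$, and $I_B=0$ otherwise. Then*
$$\sum_{z\in S\cap B}\phi_B(A_z,A')\ge I_B-C\sqrt x/J^2.$$

*(c) There are maps $p_B$ and $h_B$ with $\phi_B(\cdot,\cdot)=\langle p_B(\cdot),h_B(\cdot)\rangle$. Their values have squared norm $O(J)$ and dimension $O(J^{17}\lceil n/r\rceil^{3/2})$.*

*Proof.* (a) Here $y=|A_z\triangle A'|$ lies in $[1,2m_r]$. If $M_{s_0}=0$ or $y\le s_0$, the first term of (10) is nonpositive, and so is the second. Otherwise, some $s\in\mathcal S_r$ lies in $[100y,200y)$. For this $s$ we have $M_s=1$, and $E_s\ge1/300$ by (9). This cancels the first term, which is at most $1$.

(b) If $x=0$, then every $c(A_z)-c(A')$ is odd, and all terms vanish. Suppose that $x\ge1$. The condition $M_s(A_z,A')=1$ reads
$$2\iota_B(z)+1\equiv c(S\cap B)-c(A')\pmod{2Q_{r,s}}.$$
It confines $z$ to one $s$-class, so it holds for at most $\sqrt s/J^2$ values of $z$. Also $|A_z\triangle A'|\le2x$. By (9), the subtracted terms in (10) total at most
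$$\frac{300}{J^2}\sum_s\sqrt s\,\min\{1,2x/s\}\le\frac{C\sqrt x}{J^2}.$$

The first term of (10) is nonzero for at most $J^2$ values of $z$. If $I_B=1$, one of these has $A_z=A'$ and contributes $1-J^{-4}$. If $2x\le s_0$, every other value contributes at least $-2J^{-4}$, for a total of at least $-2/J^2$. If $2x>s_0$, the total is at least $-2J^2\ge-2\sqrt{2x}/J^2$.

(c) Let $e_s(A)$ be the standard basis vector of $\mathbb R^{2Q_{r,s}}$ indexed by $c(A)\bmod2Q_{r,s}$. Take
$$h_B(A)=\big(e_{s_0}(A)\otimes(1,\xi(A))\big)\oplus\bigoplus_{s\in\mathcal S_r}e_s(A)\otimes(1,\chi_s(A)),$$
$$p_B(A)=\big(e_{s_0}(A)\otimes(-J^{-4},\xi(A))\big)\oplus\bigoplus_{s\in\mathcal S_r}150\,e_s(A)\otimes(-1,\chi_s(A)).$$
There are $O(J)$ summands, each of bounded norm. The first has dimension $O(Q_{r,s_0}J^{17})=O(J^{17}\lceil n/r\rceil)$. Summand $s$ has dimension $O(Q_{r,s}\,sJ)=O(Js+J^4\sqrt s\,n/r)$. Summing over powers of two $s\le400J^8\lceil n/r\rceil$ gives the claim. ∎

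### B.4 Combining the scales

**Lemma 11.** *Let $r_0\le2n$ be a power of two. There are vectors $h(S)$ and $p(S,z)$, for good $S$ and $z\in S$, of norm at most $1/2$ and dimension $O(J^{18}n^{3/2}/\sqrt{r_0})$, such that for all good $S$ and $S'$,*
$$\langle p(S,z),h(S')\rangle\le0\quad\text{if }z\in S\cap S',$$
$$\sum_{z\in S}\langle p(S,z),h(S')\rangle\ge\frac{\min\{|S\triangle S'|,r_0\}}{J^3\sqrt{r_0}}.$$

*Proof.* Let $r$ range over the powers of two in $[r_0,400n)$, and let $B$ range over $\mathcal P_r$. Before normalization, set
$$h(S)=\bigoplus_{r,B}\frac{h_B(S\cap B)}{\sqrt{rL}},\qquad p(S,z)=\bigoplus_{r,B}\frac{\mathbf 1\{z\in B\}}{\sqrt L}\,p_B\big((S\cap B)\setminus\{z\}\big).$$
Both vectors have norm $O(J)$. Their dimension is
$$\sum_rO\big(rLJ^{17}\lceil n/r\rceil^{3/2}\big)=O\big(J^{18}n^{3/2}/\sqrt{r_0}\big).$$
The first inequality follows from Lemma 10(a).

For the second, let $X=S\triangle S'$ and $x=|X|$, and put $G=\min\{x/\sqrt{r_0},\sqrt x\}$. Within one partition into $r$ cells, $\sum_B\sqrt{|X\cap B|}\le\min\{x,\sqrt{rx}\}$. By Lemma 10(b), scale $r$ contributes at least
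$$\frac1{L\sqrt r}\sum_{B\in\mathcal P_r}I_B-\frac{CG}{J^2}$$
to the sum over $z$.

Let $r^*$ be the smallest of our scales with $r^*\ge100x$. It exists because $x\le2n$, and it satisfies $r^*\le\max\{r_0,200x\}$. Half of $X$ lies in $S$, so Lemma 8(b) gives $\sum_{B\in\mathcal P_{r^*}}I_B\ge Lx/4$. The positive term at scale $r^*$ is therefore at least $G/60$. The negative terms over all $O(J)$ scales total $O(G/J)$. Hence the sum is at least $G/100$.

Finally, $G\ge\min\{x,r_0\}/\sqrt{r_0}$, and normalizing the two vectors costs a factor $O(J^2)$. ∎

### B.5 The learning problem

Put $\Gamma=J^{20}$. Let $r_1$ be the power of two in $[\Gamma^2/\Phi^2,2\Gamma^2/\Phi^2)$. Let $r_0$ be the smallest power of two that is at least $\max\{r_1,\Gamma^2n^3/d^2\}$. The assumptions of the theorem give $r_1\le r_0\le2n$. By the definition of $\Phi$, we have $n\tau\le1/\Phi$ and $n^{5/2}\tau/d\le1/\Phi^2$. Therefore

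$$n\tau\sqrt{r_0}\le\max\Big\{\frac{\sqrt{r_1}}\Phi,\frac{2\Gamma}{\Phi^2}\Big\}\le\frac{2r_1}\Gamma.\tag{11}$$

Let $B_1,\dots,B_{r_1}$ be one of the partitions at scale $r_1$, and let $\xi'=\xi_{2m_{r_1},1/2}$. For good $S$, define
$$w_S=h(S)\oplus\bigoplus_{j=1}^{r_1}\frac{\xi'(S\cap B_j)}{2\sqrt{r_1}}.$$
This vector has norm at most $1$. Its dimension is $O(J^{18}n^{3/2}/\sqrt{r_0}+nJ^3)=O(d/J^2)$, so we can pad it with zeros to lie in $W$.

Let $K$ be the convex hull of all the $w_S$, and let $K_z$ be the convex hull of those with $z\in S$. Call $z$ *exceptional* if it lies in no good set, and in that case put $K_z=K$. Exceptional points have total mass at most $1/n$, since a sample containing one is not good. Define
$$f(w;z)=\operatorname{dist}(w,K_z).$$

This loss is convex, nonnegative and $1$-Lipschitz. For a good sample, $\widehat F(w_S)=0$. Hence $\mathbb E\min_W\widehat F\le2/n$, and the problem is interpolating. As in Lemma 1 of Koren et al. [2022], the stability bound (5) with $\lambda=2/\sqrt n$ gives

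$$\min_WF\le\mathbb E F(w_S^\lambda)\le\mathbb E\min_W\widehat F+\frac\lambda2+\frac2{\lambda n}\le\frac3{\sqrt n}.\tag{12}$$

**A point that fits is close to a mixture of nearby samples.** Fix a good $S$ and a point $w\in W$ with $\widehat F(w)\le2\tau$. Since $K_z\subseteq K$, the projection $\bar w$ of $w$ onto $K$ satisfies $\|w-\bar w\|\le2\tau$ and $\widehat F(\bar w)\le4\tau$.

Write $\bar w=\mathbb E_{S'\sim\mu}w_{S'}$ for a distribution $\mu$ on good sets. The first inequality of Lemma 11 implies
$$f(\bar w;z)\ge\mathbb E_\mu\langle p(S,z),h(S')\rangle\qquad(z\in S).$$
Sum over $z$, and use the second inequality of Lemma 11 together with (11):
$$\mathbb E_\mu\min\{|S\triangle S'|,r_0\}\le4n\tau J^3\sqrt{r_0}\le r_1/32.$$
Let $q_j=\Pr_\mu(S'\cap B_j\ne S\cap B_j)$. The two sets differ in at most $\min\{|S\triangle S'|,r_1\}$ cells, so $\sum_jq_j\le r_1/32$.

**Such a mixture overfits.** Let $z\in B_j\setminus S$ be non-exceptional. Consider the unit linear functional that takes the inner product of the $j$-th fingerprint block with $\xi'(S\cap B_j)$.

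Every good $S'$ containing $z$ differs from $S$ inside $B_j$, in at most $2m_{r_1}$ points. By Lemma 9, the functional is at most $1/(4\sqrt{r_1})$ on $K_z$. At $\bar w$, it is at least $(1-2q_j)/(2\sqrt{r_1})$. Thus
$$f(\bar w;z)\ge\frac{1-4q_j}{4\sqrt{r_1}}.$$

Exceptional points and points of $S$ have total mass at most $2/n$. Each $B_j$ has mass at most $2/r_1$. It follows that
$$F(\bar w)\ge\frac1{4\sqrt{r_1}}\Big(1-\frac2n-\frac8{r_1}\sum_jq_j\Big)\ge\frac1{8\sqrt{r_1}}\ge\frac\Phi{12\Gamma}.$$
Combining this with (12) and $\|w-\bar w\|\le2/\sqrt n$, we obtain
$$\mathrm{test}(w)\ge\frac\Phi{12J^{20}}-\frac5{\sqrt n}\ge\frac\Phi{\log^{22}n}.$$
The sample is good with probability at least $1-1/n$, which completes the proof. ∎
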